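# Zeroth-order Low-rank Hessian Estimation along Sparse Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a low-rank Hessian from a few coordinate finite differences requires incoherence. Dense random directions remove this assumption, but they perturb all $n$ variables at once. We ask how many variables a finite difference has to perturb. For $s\ge n^{c}$, with $c>0$ fixed, we construct $\mathcal O(nr+n^2/s)$ finite differences, each perturbing at most $s$ variables, from which trace norm minimization stably recovers every rank-$r$ Hessian. This number is optimal. Thus, for $r\le n^{1-c}$, directions with $n/r$ nonzero entries already achieve the sample complexity $\mathcal O(nr)$ of dense directions. We also determine the leading constant for recovering one arbitrary Hessian with an unrestricted decoder. It has a phase transition: for large $r$, sparsity costs asymptotically nothing precisely when $s\ge(\log 4-o(1))\,n/r$.

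## 1 Introduction

When an objective $f:\mathbb R^n\to\mathbb R$ is available only through its values, its Hessian must be estimated by finite differences. Reading every entry takes about $n^2/2$ of them. Wang, Wang and Yu (2024) showed that a Hessian of rank $r$ can be recovered from far fewer, with no incoherence assumption, if the coordinate directions are replaced by uniformly random unit vectors.

This replacement has a price. Many objectives are cheap to re-evaluate after a few variables change. For example, if $f(x)=\phi(Ax)$, then moving $s$ variables touches only $s$ columns of $A$. The entrywise method moves $\mathcal O(n^2)$ variables in total. A method with dense directions moves $\Omega(n^2r)$, even at the optimal sample complexity.

We study the range between these two designs and determine the tradeoff between the number of finite differences and the sparsity of their directions. In particular, one design is optimal in both costs at once.

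### 1.1 Hessian Estimation via Local Measurements

Call a linear measurement $H\mapsto\langle A,H\rangle$ *$s$-local* if $A$ vanishes outside $S\times S$ for some set $S$ of at most $s$ coordinates. We call $S$ its *support*. A finite difference along $u,v$ measures $u^\top Hv$, which is $s$-local if $u$ and $v$ together involve at most $s$ coordinates.

Given data $y_i$ with $|y_i-u_i^\top Hv_i|\le\eta$, we solve

$$
\min_{\widehat H\in\mathbb R^{n\times n}}\|\widehat H\|_1\quad\text{subject to}\quad |u_i^\top\widehat Hv_i-y_i|\le\eta,\quad i=1,\dots,M, \tag{1}
$$

where $\|\cdot\|_1$ is the trace norm. We place two requirements on the design.

- **(R1)** Every measurement is $s$-local.
- **(R2)** One design recovers all matrices of rank at most $r$, however coherent. It can then be reused for every objective and at every point.

### 1.2 Existing Matrix Recovery Methods

**(M1) Matrix completion.** Single entries are 2-local, but completion guarantees require incoherence (Candès and Recht, 2009). They do not give (R2).

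**(M2) Dense rank-one measurements.** With Gaussian directions, $\mathcal O(nr)$ measurements give (R2) (Cai and Zhang, 2015; Chen, Chi and Goldsmith, 2015; Kueng, Rauhut and Terstiege, 2017). Recent work treats heavy-tailed directions (Huang and Li, 2026) and nonconvex decoders (McRae, 2026). The usual proofs need each measurement to detect a fixed matrix with constant probability, whereas a random $s$-local measurement sees an off-diagonal entry with probability about $(s/n)^2$.

One can enforce (R1) by cutting the matrix into blocks of side $s/2$ and recovering each block separately. This takes $\mathcal O(n^2r/s)$ measurements, which is the best previous bound we know under both requirements. It saves nothing when $s\le r$.

**(M3) Sparse sketches.** Cheung, Kwok and Lau (2013) construct sketches $\Phi$ with two nonzeros per column that preserve the rank of a fixed matrix; see also Clarkson and Woodruff (2013). The identity $H=H\Phi^\top(\Phi H\Phi^\top)^+\Phi H$ then recovers one fixed symmetric rank-$r$ matrix, with good probability, from $\mathcal O(nr+n^2/s)$ local measurements. So for a single matrix this order is implicit in their work. Such a sketch violates (R2), since it annihilates $xx^\top$ for every $x\in\ker\Phi$.

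Sparse measurement matrices that need not have rank one are studied by Tan, Balzano and Draper (2012) and by Forbes and Shpilka (2012).

### 1.3 Our Contribution

- For $s\ge n^c$, we meet (R1) and (R2) with $\mathcal O(nr+n^2/s)$ finite differences and the convex program (1). The bound is optimal, and it improves on (M2) by a factor of order $\min\{r,n/s\}$. For $r=s=\sqrt n$, it is $\mathcal O(n^{3/2})$ instead of $\mathcal O(n^2)$.
- For one arbitrary Hessian and an unrestricted decoder, we determine the sample complexity up to a factor $1+o(1)$ whenever $s\gg\log n$ and $2\le r\ll n$.

### 1.4 Prior Arts on Hessian Estimation

Powell and Toint (1979) exploit a known sparsity pattern of the Hessian. In our setting the Hessian may be dense, and it is the directions that are sparse. Estimators based on random directions appear in Spall (2000) and in Balasubramanian and Ghadimi (2022). For low-rank Hessians, Wang, Wang and Yu (2024) proved a bound of $\mathcal O(nr^2\log^2n)$, and Liu, Peng, Wang and Yu (2024) obtained $\mathcal O(nr)$ with Gaussian directions. Both papers work with $s=n$.

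## 2 Notations and Conventions

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The sum of the $r$ largest singular values of $X$ is $\|X\|_{(r)}$, and $\operatorname{tail}_r(X)=\|X\|_1-\|X\|_{(r)}$. The submatrix with rows $I$ and columns $J$ is $X_{IJ}$.

Logarithms are natural, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $n$ is sufficiently large.

## 3 Main Results

We use the four-point difference

$$
D_\delta f(x;u,v)=\frac{f(x+\delta u+\delta v)-f(x+\delta u-\delta v)-f(x-\delta u+\delta v)+f(x-\delta u-\delta v)}{4\delta^2}.
$$

**Proposition 1.** *If $\nabla^2f$ is $\rho$-Lipschitz in operator norm and $u,v$ are unit vectors, then $|D_\delta f(x;u,v)-u^\top\nabla^2f(x)v|\le\rho\delta$.*

*Proof.* The difference is the average of $u^\top\nabla^2f(x+tu+t'v)v$ over $(t,t')\in[-\delta,\delta]^2$. The average of $|t|+|t'|$ is $\delta$. ∎

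**The design.** Let $C_0$ be a large absolute constant, and set

$$
b=\Big\lfloor\frac s2\Big\rfloor,\qquad m=\Big\lceil\frac{2n}b\Big\rceil,\qquad L=\lceil18\log n\rceil,
$$

$$
\Lambda=500\Big(1+\frac rm\Big),\qquad \kappa=\frac{\log n}{\log s},\qquad q=\Big\lceil\frac{C_0\kappa^2b\Lambda}L\Big\rceil .
$$

Draw partitions $\Pi_1,\dots,\Pi_L$ of $[n]$ by giving each coordinate, in each partition, an independent uniform label in $[m]$. A *cell* is a triple $\alpha=(l,I,J)$, where $I,J$ are nonempty parts of $\Pi_l$.

For each cell, draw $q$ pairs $(g_i,h_i)$ of independent standard Gaussian vectors on $I$ and on $J$, extended by zero. We write $i\in\alpha$, $I_i=I$ and $J_i=J$. The directions are $u_i=g_i/\|g_i\|$ and $v_i=h_i/\|h_i\|$.

**Theorem 1.** *Let $1\le r\le n$ and $\log^3n\le s\le n$. The design has*

$$
M\le C\Big(\frac{\log n}{\log s}\Big)^2\Big(nr+\frac{n^2}s\Big)
$$

*measurements. With probability at least $1-1/n$, all of them are $s$-local and the following holds. For every $H\in\mathbb R^{n\times n}$, every $\eta\ge0$ and all data with $|y_i-u_i^\top Hv_i|\le\eta$, every solution of (1) satisfies*

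$$
\|\widehat H-H\|_1\le4\operatorname{tail}_r(H)+Cn\sqrt r\,\eta .
$$

The error bound does not depend on $s$. Combining the theorem with Proposition 1 gives the following.

**Corollary 1.** *Fix $c>0$. For large $n$ and $r\le n^{1-c}$, there are $\mathcal O(nr/c^2)$ pairs of unit vectors, each pair involving at most $\lceil n/r\rceil$ coordinates, with the following property. For every $f$ with $\rho$-Lipschitz Hessian, every $x$ and every $\delta>0$, program (1) with $y_i=D_\delta f(x;u_i,v_i)$ and $\eta=\rho\delta$ gives*

$$
\|\widehat H-\nabla^2f(x)\|_1\le4\operatorname{tail}_r(\nabla^2f(x))+Cn\sqrt r\,\rho\delta .
$$

Both the number of pairs and their sparsity are optimal up to constants.

**Proposition 2.** *If $M$ fixed $s$-local linear measurements determine every symmetric matrix of rank at most $r$, then $M\ge\max\{nr/2,\ n^2/s\}$.*

For a single Hessian we can identify the constant. Consider random lists of $M$ $s$-local linear measurements, drawn independently of $H$, together with a measurable decoder. Let $M^*(n,r,s)$ be the least $M$ for which some such scheme recovers each symmetric $H$ of rank at most $r$ with probability at least $1-1/n$.

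**Theorem 2.** *Let $n\to\infty$ with $2\le r=o(n)$, $s\le n$ and $s/\log n\to\infty$. Put $k=\lfloor r/2\rfloor$. Then*

$$
M^*(n,r,s)=(1+o(1))M_0,\qquad M_0=n\max\Big\{r,\ \frac{k}{1-(1-s/n)^k}\Big\}.
$$

*The upper bound is attained by measurements of the form $u^\top Hv$.*

If moreover $r\to\infty$ and $rs/n\to\lambda\in(0,\infty)$, then

$$
\frac{M^*}{nr}\longrightarrow\max\Big\{1,\ \frac1{2(1-e^{-\lambda/2})}\Big\}.
$$

The limit equals $1$ exactly when $\lambda\ge\log4$. All these statements concern designs chosen in advance. Adaptive designs are treated in the Appendix.

Sections 3.1–3.3 prove Theorem 1. Section 3.4 proves Proposition 2 and Theorem 2.

### 3.1 Preparations

Put $K=qL$. Since $b\ge L$ and $m\le3n/b$,

$$
C_0\kappa^2b\Lambda\le K\le2C_0\kappa^2b\Lambda,\qquad M\le Km^2\le C\kappa^2(nr+n^2/s).
$$

This is the stated bound on $M$. For large $n$ we also have $M\le n^3$, and there are at most $Lm^2\le n^2$ cells.

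We begin with the standard null space argument (see Kabanava, Kueng, Rauhut and Terstiege, 2016).

**Lemma 1.** *Suppose that every $X\in\mathbb R^{n\times n}$ satisfies*

$$
\|X\|_{(r)}\le\tfrac14\|X\|_1+\tau\max_i|u_i^\top Xv_i|. \tag{2}
$$

*Then every solution of (1) satisfies $\|\widehat H-H\|_1\le4\operatorname{tail}_r(H)+8\tau\eta$.*

*Proof.* Let $X=\widehat H-H$. By optimality and Mirsky's singular value inequality,

$$
\|H\|_1\ge\|H+X\|_1\ge\sum_j|\sigma_j(H)-\sigma_j(X)|\ge\|H\|_{(r)}-\|X\|_{(r)}+\operatorname{tail}_r(X)-\operatorname{tail}_r(H).
$$

Hence $\|X\|_1\le2\|X\|_{(r)}+2\operatorname{tail}_r(H)$. Now apply (2) with $|u_i^\top Xv_i|\le2\eta$. ∎

A coherent matrix can put much of its leverage into one part of a partition. The next lemma removes such concentrations by letting each coordinate ignore a third of the partitions. It is an expansion property of the kind used for sparse vectors by Berinde et al. (2008).

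**Lemma 2.** *With probability $1-o(1/n)$, every part has size at most $b$ and the following holds. For every $\ell\in[0,1]^n$ with $\sum_a\ell_a\le r$, there are numbers $\theta_{al}\in[0,1]$ such that*

$$
\sum_{l=1}^L\theta_{al}\ge\frac{2L}3\quad(a\in[n]),\qquad\sum_{a\in I}\ell_a\theta_{al}\le\Lambda\quad(l\in[L],\ I\in\Pi_l).
$$

*Proof.* Each part has expected size at most $b/2$. By the Chernoff bound, some part is larger than $b$ with probability at most $Lme^{-b/6}=o(1/n)$.

Fix $T\subset[n]$ with $1\le t=|T|\le r$. Call a part *crowded* if it contains more than $\Lambda$ elements of $T$. There are at most $tL/\Lambda=\gamma mL$ crowded parts, where $\gamma=t/(m\Lambda)\le1/500$.

Fix a family of at most $\gamma mL$ labels in $[L]\times[m]$. The number of pairs $(a,l)\in T\times[L]$ that receive a label in this family is a sum of independent indicators, with mean at most $\gamma tL$. It reaches $tL/3$ with probability at most $(3e\gamma)^{tL/3}$. The number of families is at most $(e/\gamma)^{tL/\Lambda}\le(e/\gamma)^{tL/6}$. So the probability that at least $tL/3$ pairs lie in crowded parts is at most

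$$
(9e^3\gamma)^{tL/6}\le e^{-tL/6}\le n^{-3t}.
$$

Take a union bound over $T$. With probability at least $1-2n^{-2}$, every nonempty $T$ of size at most $r$ has an element whose part is uncrowded in at least $2L/3$ partitions.

Given $T$, choose such an element $a$. Set $\theta^T_{al}=1$ for those partitions and $\theta^T_{al}=0$ for the others. Remove $a$ and repeat with the remaining set.

A part $I\in\Pi_l$ then has at most $\Lambda$ elements of $T$ with $\theta^T_{al}=1$. Indeed, when the first of them was removed, all of them were present and $I$ was uncrowded.

Finally, $\ell$ is a convex combination of indicators of sets of size at most $r$. So there is a random such set $T$ with $\mathbb P(a\in T)=\ell_a$. Put $\theta_{al}=\mathbb E[\theta^T_{al}\mid a\in T]$, and put $\theta_{al}=1$ if $\ell_a=0$. Both inequalities follow by averaging. ∎

For the rest of the proof of Theorem 1, we fix partitions satisfying Lemma 2.

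### 3.2 The High Level Roadmap

For a cell $\alpha=(l,I,J)$, write $X_\alpha=X_{IJ}$. Call nonnegative weights $(w_\alpha)$ *admissible* if, for every $l$ and every $I\in\Pi_l$,

$$
\sum_Jw_{l,I,J}^2\le\frac{9\Lambda}{L^2},\qquad\sum_Jw_{l,J,I}^2\le\frac{9\Lambda}{L^2}. \tag{3}
$$

A given matrix may be invisible to most measurements, so we weight the measurements in a way that depends on the matrix. We prove two statements.

- **(A1)** For every $X$ there are admissible weights with $\sum_\alpha w_\alpha\le3m\sqrt r$ and $\|X\|_{(r)}\le\sum_\alpha w_\alpha\|X_\alpha\|_2$.
- **(A2)** With probability $1-o(1/n)$, for all $X$ and all admissible weights,
$$
\sum_\alpha w_\alpha\|X_\alpha\|_2\le\tfrac14\|X\|_1+256\,\zeta(X)\sum_\alpha w_\alpha,\qquad\text{where }\zeta(X)=\max_i|g_i^\top Xh_i|.
$$

*Proof of Theorem 1 with (A1) and (A2) assumed.* Each pair of directions involves at most $2b\le s$ coordinates. Outside an event of probability $2Me^{-b/2}=o(1/n)$, all $\|g_i\|$ and $\|h_i\|$ are at most $2\sqrt b$. Then $\zeta(X)\le4b\max_i|u_i^\top Xv_i|$. So (A1) and (A2) give (2) with $\tau\le Cbm\sqrt r\le Cn\sqrt r$, and Lemma 1 applies. ∎

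**Lemma 3.** *Statement (A1) holds.*

*Proof.* Let $U,V$ contain the top $r$ left and right singular vectors of $X$, and put $G=UV^\top$. Then $\|X\|_{(r)}=\langle G,X\rangle$. The squared row norms $\ell_a$ of $G$ lie in $[0,1]$ and sum to $r$, and so do its squared column norms. Let $\theta,\theta'$ be given by Lemma 2 for these two vectors, and define

$$
G^{(l)}_{aa'}=G_{aa'}\,\frac{\theta_{al}\theta'_{a'l}}{\sum_{j=1}^L\theta_{aj}\theta'_{a'j}}.
$$

The denominator is at least $L/3$, because $xy\ge x+y-1$ on $[0,1]^2$.

Set $w_{l,I,J}=\|G^{(l)}_{IJ}\|_2$. Since $G=\sum_lG^{(l)}$, Cauchy–Schwarz gives $\langle G,X\rangle\le\sum_\alpha w_\alpha\|X_\alpha\|_2$. Also,

$$
\sum_Jw_{l,I,J}^2\le\frac9{L^2}\sum_{a\in I}\ell_a\theta_{al}\le\frac{9\Lambda}{L^2},
$$

and the same argument applies to columns. Finally, $\sum_\alpha w_\alpha\le\sum_lm\|G^{(l)}\|_2\le3m\sqrt r$. ∎

### 3.3 The Concentration Arguments

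The matrix Bernstein inequality would cost a logarithm here. We use the following result instead.

**Theorem 3** (Bandeira, Boedihardjo and van Handel, 2023). *Let $Y$ be a $d_1\times d_2$ matrix with centered jointly Gaussian entries. Let $\sigma(Y)^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$, and let $v(Y)^2$ be the operator norm of the covariance matrix of its entries. Then*

$$
\mathbb E\|Y\|\le C\big(\sigma(Y)+v(Y)\log^{3/2}(d_1+d_2)\big).
$$

**Lemma 4.** *For fixed admissible weights, put $\lambda_i=w_\alpha/q$ for $i\in\alpha$. Then*

$$
\mathbb E\Big\|\sum_i\lambda_ig_ih_i^\top\Big\|\le\beta:=\frac{C_1}{\kappa\sqrt{C_0}},
$$

*where $C_1$ is an absolute constant independent of $C_0$.*

*Proof.* Put $\nu^2=9\Lambda/K$. By (3), for every coordinate $a$ and every $i$,

$$
\sum_{j:\,a\in I_j}\lambda_j^2\le\nu^2,\qquad\sum_{j:\,a\in J_j}\lambda_j^2\le\nu^2,\qquad\lambda_i^2\le\frac{\nu^2}K\le\frac{\nu^2}b.
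$$

Let $W$ be the $n\times M$ matrix with columns $\lambda_ih_i$. Its entries are independent, so $\sigma(W)\le\nu$ and $v(W)\le\nu/\sqrt b$. Since $\log^3(n+M)\le Cb$, Theorem 3 gives $\mathbb E\|W\|\le C\nu$.

Now condition on the $h_i$. The matrix $Y=\sum_i\lambda_ig_ih_i^\top$ is then Gaussian with independent rows. Row $a$ has covariance $\sum_{i:\,a\in I_i}\lambda_i^2h_ih_i^\top\preceq WW^\top$. Therefore

$$
v(Y)\le\|W\|,\qquad\mathbb E_gY^\top Y\preceq b\,WW^\top,\qquad\|\mathbb E_gYY^\top\|\le\nu^2\max_i\|h_i\|^2.
$$

Theorem 3 gives $\mathbb E_g\|Y\|\le C(\sqrt b\,\|W\|+\nu\max_i\|h_i\|)$. Since $\mathbb E\max_i\|h_i\|\le\sqrt b+\sqrt{2\log M}\le C\sqrt b$, we obtain $\mathbb E\|Y\|\le C\sqrt{b\Lambda/K}$. The claim follows from $K\ge C_0\kappa^2b\Lambda$. ∎

We now apply the small-ball method of Mendelson (2015) uniformly over the weights. This is possible because a cell costs $\mathcal O(\log n)$ in a union bound but carries $q\gg\log n$ independent measurements.

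**Lemma 5.** *Statement (A2) holds if $C_0$ is large enough.*

*Proof.* **Step 1: a uniform deviation bound.** A *profile* is a nonempty set $\Omega$ of cells, together with numbers $w_\alpha,t_\alpha$ for $\alpha\in\Omega$. These numbers must be powers of two in $[n^{-4},n]$, and $w$, extended by zero, must be admissible. There are at most $n^{3j}$ profiles with $|\Omega|=j$.

For a profile, put $z_\alpha=w_\alpha t_\alpha$ and

$$
F(X)=\sum_{\alpha\in\Omega}\frac{w_\alpha}q\sum_{i\in\alpha}\min\{|g_i^\top Xh_i|,t_\alpha\},\qquad Z=\sup_{\|X\|_1\le1}\big(\mathbb EF(X)-F(X)\big).
$$

The map $y\mapsto\min\{|y|,t\}$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$
\mathbb EZ\le4\,\mathbb E\Big\|\sum_i\varepsilon_i\lambda_ig_ih_i^\top\Big\|,
$$

where the $\varepsilon_i$ are independent signs. The signs can be absorbed into the $g_i$, so $\mathbb EZ\le4\beta$ by Lemma 4.

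Changing one pair in cell $\alpha$ changes $Z$ by at most $z_\alpha/q$. By the bounded differences inequality,

$$
Z\le4\beta+\Big(\frac{3|\Omega|\log n}q\sum_{\alpha\in\Omega}z_\alpha^2\Big)^{1/2} \tag{4}
$$

fails with probability at most $n^{-6|\Omega|}$. So with probability at least $1-2n^{-3}$, inequality (4) holds for all profiles. We work on this event.

**Step 2: profiles with comparable products.** Suppose that $\max_\Omega z_\alpha\le s^{1/3}\min_\Omega z_\alpha$. Then $|\Omega|\sum z_\alpha^2\le s^{1/3}(\sum z_\alpha)^2$. We have $q\ge C_0s/\log n$ and $s^{2/3}\ge\log^2n$. Hence the last term of (4) is at most $\sqrt{3/C_0}\sum z_\alpha\le\frac1{64}\sum z_\alpha$.

Suppose also that $\|X\|_1\le1$ and $\|X_\alpha\|_2\ge t_\alpha$ for all $\alpha\in\Omega$. For $i\in\alpha$, the variable $\xi=g_i^\top Xh_i$ has $\mathbb E\xi^2=\|X_\alpha\|_2^2$ and $\mathbb E\xi^4\le9\|X_\alpha\|_2^4$. The Paley–Zygmund inequality gives $\mathbb P(|\xi|\ge t_\alpha/2)\ge1/16$, so $\mathbb EF(X)\ge\frac1{32}\sum z_\alpha$. On the other hand, $F(X)\le\zeta(X)\sum_\Omega w_\alpha$. Thus (4) gives

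$$
\sum_{\alpha\in\Omega}z_\alpha\le256\beta+64\,\zeta(X)\sum_{\alpha\in\Omega}w_\alpha. \tag{5}
$$

**Step 3: arbitrary weights.** Let $w$ be admissible, and normalize $\|X\|_1=1$. Then $w_\alpha\le\sqrt n$ and $\|X_\alpha\|_2\le1$. The cells in which either number is below $2n^{-4}$ contribute at most $2n^{-3/2}\le1/8$ to $\sum w_\alpha\|X_\alpha\|_2$.

In the other cells, round $w_\alpha$ and $\|X_\alpha\|_2$ down to powers of two, and use the latter as $t_\alpha$. This preserves admissibility and loses a factor of at most $4$. The resulting products lie in $[n^{-8},n]$. We can therefore split these cells into at most $27\kappa+1\le28\kappa$ profiles to which Step 2 applies. Summing (5) gives

$$
\sum_\alpha w_\alpha\|X_\alpha\|_2\le\frac18+4\cdot28\cdot256\,\kappa\beta+256\,\zeta(X)\sum_\alpha w_\alpha.
$$

Since $\kappa\beta=C_1/\sqrt{C_0}$, the middle term is at most $1/8$ for large $C_0$. ∎

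This completes the proof of Theorem 1.

### 3.4 The Counting Arguments

For $A\subset[n]$, let $V_A$ be the space of symmetric matrices that vanish on $A^c\times A^c$. Its dimension is $n|A|-\binom{|A|}2$, and its elements have rank at most $2|A|$. A measurement whose support misses $A$ vanishes on $V_A$.

*Proof of Proposition 2 and of the lower bound in Theorem 2.* The positive semidefinite matrices of rank $r$ form a connected analytic manifold of dimension $d=nr-\binom r2\ge nr/2$. If $M<d$, a linear map to $\mathbb R^M$ has constant rank below $d$ on an open subset of full measure. There it is locally a coordinate projection with fibers of positive dimension. A decoder is correct on at most one point of each fiber, hence only on a null set. By Fubini's theorem, $M\ge d$ for both fixed and random designs.

Every element of $V_{\{a\}}$ is a difference of two symmetric matrices of rank at most one, since

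$$
e_az^\top+ze_a^\top=\tfrac12(e_a+z)(e_a+z)^\top-\tfrac12(e_a-z)(e_a-z)^\top .
$$

The design in Proposition 2 must therefore be injective on each $V_{\{a\}}$. So each coordinate lies in at least $n$ supports, and $Ms\ge n^2$.

For Theorem 2, let $A$ be a uniformly random $k$-set, and let $H$ be standard Gaussian in $V_A$. If fewer than $\dim V_A$ supports meet $A$, recovery has conditional probability zero. The expected number of supports meeting $A$ is thus at least $(1-1/n)\dim V_A=(1-o(1))nk$.

A fixed support meets $A$ with probability at most

$$
1-\Big(1-\frac s{n-k}\Big)_+^k\le\frac n{n-k}\Big(1-\Big(1-\frac sn\Big)^k\Big),
$$

by concavity of $x\mapsto1-(1-x)_+^k$. Together with $M\ge d$, this gives $M^*\ge(1-o(1))M_0$. ∎

For the upper bound, fix $\epsilon\in(0,1/10)$ and put

$$
p=(1-\epsilon)\frac sn,\qquad M=\lceil(1-\epsilon)^{-6}M_0\rceil,\qquad\gamma=\frac\epsilon{40}.
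$$

Draw independent supports $S_1,\dots,S_M$, each containing every coordinate independently with probability $p$. Let $u_i,v_i$ be independent standard Gaussian vectors on $S_i$. Since $s\gg\log n$, all supports have size at most $s$ with probability $1-o(1/n)$. Otherwise we take no measurements and declare failure.

The function $\psi_j(p)=1-(1-p)^j$ is concave in each of $j$ and $p$, and it vanishes when either is zero. Hence

$$
M\psi_j(p)\ge(1-\epsilon)^{-5}nj\qquad(1\le j\le k). \tag{6}
$$

In particular, $Mp\ge n$ and $Mp^2\gg\log n$.

The nonzero entries of a symmetric matrix form a graph $\Gamma$ on $[n]$. Loops are allowed, and a loop adds one to the degree. Let $N(\Gamma)$ be the number of supports that contain an edge of $\Gamma$. Let $B$ be the set of vertices of degree at least $\gamma n$, and let $E$ be the number of edges disjoint from $B$. Put

$$
j=\min\{|B|,k\},\qquad D=\min\{E,\,2\gamma nr\}.
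$$

**Lemma 6.** *With probability $1-o(1/n)$, every graph $\Gamma$ satisfies:*

1. *$N(\Gamma)>nr$ if $|B|\ge\gamma n$;*
2. *$N(\Gamma)\ge(1-\epsilon)^{-2}nj$;*
3. *$N(\Gamma)\ge D/(20\gamma)$.*

*Proof.* For a graph $F$ with $|F|$ edges, let $\varphi(F)$ be the probability that $S_1$ contains an edge of $F$. By the Chernoff bound,

$$
N(F)\ge(1-\epsilon)M\varphi(F)-\frac2\epsilon|F|\log n \tag{7}
$$

fails with probability at most $n^{-4|F|}$. There are at most $n^{2i}$ graphs with $i$ edges, so (7) holds for all $F$ with probability at least $1-2n^{-2}$. We apply it to small subgraphs of $\Gamma$.

Let $t=\lceil p^{-1}\log(1/\epsilon)\rceil=o(n/\log n)$. Take $B'\subset B$ with $|B'|\le\max\{k,t\}=o(n)$. Form $F$ by joining each vertex of $B'$ to $t$ of its neighbors outside $B'$. Conditioning on $S_1\cap B'$ shows that $\varphi(F)\ge(1-\epsilon)\psi_{|B'|}(p)$. Hence

$$
N(\Gamma)\ge(1-\epsilon)^2M\psi_{|B'|}(p)-\frac2\epsilon|B'|\,t\log n.
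$$

For $|B'|=j$, the last term is $o(nj)$, and (6) gives item 2. If $|B|\ge\gamma n$, take $|B'|=t$. Then $\psi_t(p)\ge1-\epsilon$ and $t^2\log n=o(M)$. So $N(\Gamma)\ge(1-\epsilon)^4M>nr$, which is item 1.

For item 3, assume $E\ge1$. Greedily color the edges disjoint from $B$ with at most $2\gamma n$ colors, so that edges sharing a vertex have different colors. From the $\lceil1/p\rceil$ largest color classes, choose a subgraph $F$ with

$$
|F|=\Big\lceil\min\Big\{\frac E{2\gamma np},\frac1{p^2}\Big\}\Big\rceil .
$$

To bound $\varphi(F)$ from below, we may replace each loop by an edge to a new vertex that is also sampled with probability $p$. Each edge meets at most $2/p$ others. So the number of edges inside the sample has mean $\mu=|F|p^2\le2$ and second moment at most $\mu^2+3\mu$. By Cauchy–Schwarz, $\varphi(F)\ge\mu/5$.

Now (7) and $Mp^2\gg\log n$ give

$$
N(\Gamma)\ge\frac{|F|Mp^2}{10}\ge\frac1{10}\min\Big\{\frac E{2\gamma},nr\Big\}=\frac D{20\gamma},
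$$

where we used $Mp\ge n$ and $M\ge nr$. ∎

Fix a symmetric $H$ of rank at most $r$. Let $\mathcal X_\Gamma$ be the semialgebraic set of differences $H'-H$ that have graph $\Gamma$, where $H'$ is symmetric of rank at most $r$.

**Lemma 7.** $\dim\mathcal X_\Gamma\le\min\{nr,\ D+nj+2r|B|\}$.

*Proof.* The first bound holds because the matrices $H'$ form a set of dimension at most $nr$.

For the second, consider the $B^c\times B^c$ block of $H'-H$. It has at most $E$ free entries. It is also symmetric of rank at most $2r$. It therefore has an invertible principal submatrix of size equal to its rank, and it is a rational function of the corresponding rows. These rows have at most $2\gamma nr$ nonzero entries. So this block ranges over a set of dimension at most $D$.

Fix this block, and hence $Q=H'_{B^cB^c}$. After a change of basis in $\mathbb R^{B^c}$,

$$
H'=\begin{pmatrix}P&R_1&R_2\\R_1^\top&Q_0&0\\R_2^\top&0&0\end{pmatrix},
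$$

where $Q_0$ is invertible of size at most $r$. Taking the Schur complement of $Q_0$ gives $2\operatorname{rank}R_2\le r$. Thus $\operatorname{rank}R_2\le j$, and $R_2$ contributes at most $nj$ dimensions.

The block $R_1$ contributes at most $r|B|$ dimensions. So does $P$, which is symmetric of rank at most $r$. ∎

*Proof of the upper bound in Theorem 2.* Fix supports of size at most $s$ that satisfy Lemma 6. We claim that $\dim\mathcal X_\Gamma<N(\Gamma)$ whenever $\Gamma$ has an edge.

If $|B|\ge\gamma n$, the claim follows from item 1 and Lemma 7. Otherwise $2r|B|\le6\gamma nj$. Indeed, use $r=o(n)$ when $|B|\le k$, and use $r\le3k$ when $|B|>k$. Lemmas 6 and 7 then give

$$
\dim\mathcal X_\Gamma\le\big(20\gamma+(1+6\gamma)(1-\epsilon)^2\big)N(\Gamma)\le\Big(1-\frac\epsilon2\Big)N(\Gamma).
$$

Here $N(\Gamma)>0$, because $j>0$ or $D>0$. This proves the claim.

We finish with the usual dimension count (Eldar, Needell and Plan, 2012; Rong, Wang and Xu, 2021). Fix $X\in\mathcal X_\Gamma$. For $N(\Gamma)$ values of $i$, the equation $u_i^\top Xv_i=0$ is a nontrivial polynomial equation in its own variables. So the choices of directions that annihilate $X$ have codimension at least $N(\Gamma)$.

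The choices that annihilate some element of $\mathcal X_\Gamma$ therefore form a semialgebraic set of positive codimension, which is a null set. There are finitely many graphs. Almost surely, then, $H$ is the only symmetric matrix of rank at most $r$ that fits the data, and the decoder returns it. Letting $\epsilon\to0$ completes the proof. ∎

## 4 Conclusion

Avoiding incoherence does not require dense directions. For $r\le n^{1-c}$, perturbing on the order of $n/r$ variables at a time is necessary and sufficient for a fixed design to recover all rank-$r$ Hessians from $\mathcal O(nr)$ finite differences. The usual trace norm program achieves this.

Two questions remain open. For $s=n^{o(1)}$, Theorem 1 loses a factor $(\log n/\log s)^2$, and it does not cover $s<\log^3n$. Also, the decoder in Theorem 2 solves a rank-constrained problem, and we do not know which leading constant is achievable in polynomial time.

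## Appendix A. An Auxiliary Proposition

The term $n^2/s$ comes from fixing the directions in advance. For exact data, symmetric Gaussian elimination shows that adaptivity replaces it by $n^2/s^2$.

**Proposition 3.** *Let $2\le r,s\le n$. If each measurement may depend on the earlier answers, then $\Theta(nr+n^2/s^2)$ exact $s$-local measurements are necessary and sufficient to recover each symmetric matrix of rank at most $r$ with probability at least $1-1/n$.*

*Proof.* **Upper bound.** Split $[n]$ into $\mathcal O(n/s)$ blocks of size at most $\lfloor s/2\rfloor$. Take one Gaussian measurement $g^\top Hh$ on each pair of blocks.

For each $P\subset[n]$ with $H_{PP}$ invertible, let $R_P=H-H_{[n]P}H_{PP}^{-1}H_{P[n]}$, with $R_\emptyset=H$. There are finitely many such matrices. So almost surely, for all $P$, the value $g^\top R_Ph$ is nonzero exactly when the corresponding block of $R_P$ is nonzero. These values can be computed once the columns of $H$ indexed by $P$ are known.

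Start from $P=\emptyset$. If all the values vanish, then $R_P=0$ and $H$ is known. Otherwise, take a pair with $g^\top R_Ph\ne0$, and measure $g^\top He_a$ for $a$ in the support of $h$. This locates a nonzero column $a$ of $R_P$. Read column $a$ entry by entry, find $a'$ with $(R_P)_{a'a}\ne0$, and read column $a'$.

One of $\{a\}$, $\{a'\}$ and $\{a,a'\}$ indexes an invertible principal submatrix of $R_P$. Add that set to $P$ and repeat. There are at most $r$ rounds, each using at most $3n$ measurements.

**Lower bound.** Take $H$ standard Gaussian in $V_A$, with $|A|=\lfloor r/2\rfloor$. After fewer than $\dim V_A=\Omega(nr)$ adaptive linear measurements, its conditional law has no atoms, so recovery has probability zero.

Next take $H=\pm(e_ae_{a'}^\top+e_{a'}e_a^\top)$, with a uniform sign and a uniform pair $a\ne a'$. All answers are zero until some support contains both $a$ and $a'$. This happens with probability at most $M\binom s2/\binom n2$. If it does not happen, the sign is recovered with probability at most $1/2$. Hence $M=\Omega(n^2/s^2)$. ∎
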